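\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hsb}{hsb}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\rkn}{\rk_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Exponential Limitations of the Hyperplane Separation Technique\\ under Arbitrary Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hyperplane separation bound on the extension complexity of a polytope can be improved by rescaling
the rows and columns of a slack matrix and by adding redundant ones.
We show that even the best use of this freedom can leave an exponential gap.
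For almost all 0/1-polytopes in $\R^n$, the bound never exceeds $200n^2$, although their extension complexity
is at least $2^{n/2-o(n)}$.
We also construct explicit $d$-dimensional covering polytopes, with integer coefficients at most $d$ and a
polynomial-time separation algorithm, for which the bound never exceeds $3d^2$ and whose extension complexity
is $2^{\Omega(d^{1/16})}$.
The last estimate comes from a variant of the technique in which a matrix rank replaces the inner product.
Both upper bounds also hold for the self-scaled bound of Fawzi and Parrilo.
\end{abstract}

%-------------------------------------------------------------------------------------

\section{Introduction}\label{sec:intro}

A polytope $P$ with many facets may be an affine image of a polytope with few facets.
The least number of facets for which this is possible is the \emph{extension complexity} $\xc(P)$.
By a theorem of Yannakakis \cite{Yan}, it equals the nonnegative rank of any slack matrix of $P$.

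Exponential lower bounds on this quantity have been obtained in several ways.
Rothvo{\ss} \cite{Rot13} shows by counting that almost all 0/1-polytopes in $\R^n$ have extension complexity
at least $2^{n/2-o(n)}$.
Fiorini et al.\ \cite{FMP+} treat the correlation, cut and TSP polytopes, using only the positions of the zeros in a
slack matrix.
For the perfect matching polytope the zeros do not suffice, and Rothvo{\ss} \cite{Rot17} uses the
\emph{hyperplane separation bound}, which he attributes to Fiorini.
To apply it, one looks for a linear functional that is large on the slack matrix and small on all 0/1 matrices of
rank one.

Brugger \cite{Bru} shows that this technique gives only trivial bounds for the canonical slack matrices of spanning tree
polytopes and graphic zonotopes.
He also points out that the bound changes when rows and columns are rescaled or redundant ones are added, and asks
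how much can be gained in this way (see also \cite{FPa}).
Every bound so obtained is at most the \emph{self-scaled bound} of Fawzi and Parrilo \cite{FPb}.
For the subtour inequalities of the spanning tree polytope of $K_n$, Pelleriti and Pokutta \cite{PP} determine the
latter to be $\Theta(n^2\log n)$.
The polytopes in these works have polynomial extension complexity, so the technique loses at most a polynomial
factor on them. This leaves a more basic question.
If a polytope has exponential extension complexity, is there always a slack matrix, suitably extended and rescaled,
on which hyperplane separation proves a superpolynomial bound?

We give two negative answers.
Write $\hsb^*(P)$ for the supremum of the hyperplane separation bound over all such matrices.
Our first result is that failure is typical:
almost all 0/1-polytopes $P\subseteq\R^n$ satisfy
\[
  \hsb^*(P)\le 200n^2 \qquad\text{and}\qquad \xc(P)\ge 2^{n/2-O(\log n)}
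\]
(Theorem~\ref{thm:typical}). The new statement here is the upper bound.
Its proof also shows that the rectangle covering number of almost every 0/1-polytope is polynomial.

One might still hope that such a gap is peculiar to polytopes that are only known to exist by counting.
Our second result rules this out.
We write down linear systems, with integer coefficients between $0$ and $d$, that define polytopes
$P_h\subseteq[0,1]^d$ with
\[
  \hsb^*(P_h)\le 3d^2 \qquad\text{and}\qquad \xc(P_h)\ge 2^{\Omega(d^{1/16})}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).
As for the matching polytope, the separation problem for $P_h$ can be solved in polynomial time.
The lower bound already holds for a matrix of slacks at 0/1 points, whose entries are integers smaller than $d$.

For general matrices, two sources of gaps were known.
The matrix with zeros on the diagonal and ones elsewhere has constant self-scaled bound and full rank.
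This gap is detected by the rank, which for a slack matrix gives only the dimension bound.
Furthermore, Hrube\v{s} \cite{Hru20} studies matrices whose nonnegative rank jumps when an arbitrarily small constant
is subtracted from all entries. Counting shows that the jump can be exponential (see also \cite{HT}),
and a bound that depends continuously on the entries cannot follow it.
Our examples involve no small perturbation. Moreover, an upper bound for a polytope has to account for all of its
facets and vertices, and not only for the submatrix responsible for its complexity.

Several ingredients of our proofs have earlier sources.
The upper bounds use an exact, weighted form of a random covering argument of Alon \cite{Alo} (see also \cite{FKPT}).
The lower bound adapts Razborov's rank method \cite{Raz} to nonnegative factorizations.
We apply it to a matrix that counts the solutions of a search problem, minus one, as in \cite{Hru12,GJW}.
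The search problem is a pebbling formula composed with equality tests.
Such problems were used by de Rezende et al.\ \cite{dR+} to separate monotone real formulas from monotone Boolean
formulas, and our test matrix is an instance of their construction, which builds on Pitassi and Robere \cite{PR}.
What we add is an analysis of \emph{all} rectangles in the support of the counting matrix,
and a polytope that contains this matrix without having any facets that hyperplane separation could exploit.

Section~\ref{sec:prelim} collects the results that we quote, and Section~\ref{sec:scale} provides the tools for
handling all scalings at once. The upper bounds are proved in Section~\ref{sec:limits} and the explicit lower
bound in Section~\ref{sec:rank}.

%-------------------------------------------------------------------------------------

\section{Slack matrices and known lower bounds}\label{sec:prelim}

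We write $[n]=\{1,\dots,n\}$ and $s^+=\max\{s,0\}$. For matrices $S$ and $X$ of the same size,
$\langle S,X\rangle$ is the Frobenius inner product, $S\circ X$ is the entrywise product,
and $\|S\|_\infty$ is the largest absolute value of an entry. Inequalities between matrices are entrywise.
The \emph{nonnegative rank} $\rkn(S)$ of a matrix $S\ge0$ is the least number of nonnegative rank-one matrices with
sum $S$.

All polytopes are assumed to have dimension at least one. Suppose that
\[
  P=\conv\{y^1,\dots,y^l\}=\{y\in\aff(P)\colon f_1(y)\ge0,\dots,f_m(y)\ge0\}
\]
with affine functions $f_i$. Then $(f_i(y^j))_{i,j}$ is called a \emph{slack matrix} of $P$.

\begin{proposition}[\cite{Yan}]\label{prop:yan}
Every slack matrix $S$ of $P$ satisfies $\rkn(S)=\xc(P)$.
\end{proposition}

\begin{proposition}[Hyperplane separation bound \cite{Rot17}]\label{prop:hsb}
For a nonzero matrix $S\ge0$, let
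\[
  \hsb(S):=\max\Bigl\{\frac{\langle S,X\rangle}{\|S\|_\infty}\colon
  \langle R,X\rangle\le1\text{ for all 0/1 matrices $R$ of rank one}\Bigr\}.
\]
Then $\hsb(S)\le\rkn(S)$.
\end{proposition}

We also need the count on which the main theorem of \cite{Rot13} rests.

\begin{proposition}[\cite{Rot13}]\label{prop:count}
There is a polynomial $p$ such that, for all $n,r\ge1$, at most $2^{p(n)r^2}$ sets $A\subseteq\{0,1\}^n$ satisfy
$\xc(\conv A)\le r$.
\end{proposition}

%-------------------------------------------------------------------------------------

\section{Scalings, redundancy, and the self-scaled bound}\label{sec:scale}

Rescaling the rows of a matrix $S$, deleting or repeating rows, and appending nonnegative combinations of rows
are all multiplications from the left by a nonnegative matrix. The same holds for columns and multiplication from the
right. Any sequence of these operations therefore produces a matrix $BSC$ with $B,C\ge0$.
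A change of the description of the polytope has the same form.

\begin{lemma}\label{lem:farkas}
Let $S$ be a slack matrix of $P$. If finitely many affine functions $g_i$ are nonnegative on $P$ and finitely many
points $z^j$ lie in $P$, then $(g_i(z^j))_{i,j}=BSC$ for some $B,C\ge0$.
\end{lemma}

\begin{proof}
Each $z^j$ is a convex combination of $y^1,\dots,y^l$.
By Farkas' lemma, an affine function that is nonnegative on $P$ agrees on $P$ with
$\lambda_0+\sum_k\lambda_kf_k$ for some $\lambda\ge0$, and $\lambda_0=0$ if it has a zero in $P$.
Apply this to $g-\min_Pg$ and $\max_Pg-g$ for a linear function $g$ that is not constant on $P$.
Adding the results shows that the constant $1$ is itself a nonnegative combination of the $f_k$ on $P$.
Hence $\lambda_0$ is never needed.
\end{proof}

It follows that
\[
  \hsb^*(P):=\sup\{\hsb(BSC)\colon B,C\ge0,\ BSC\ne0\}
\]
does not depend on the slack matrix $S$. It covers every use of scaling and redundancy considered in \cite{Bru}.
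We estimate it through the \emph{self-scaled bound} of \cite{FPb},
\[
  \tau(S):=\inf\Bigl\{\sum_i\lambda_i\colon S=\sum_i\lambda_iR_i,\ \ \lambda_i\ge0,\ \ 0\le R_i\le S,\ \
  \rk(R_i)\le1\Bigr\},
\]
where the sums are finite. Clearly $\tau$ is invariant under transposition.
The following properties are from \cite{FPb}. We include the short proof.

\begin{lemma}\label{lem:tau}
For nonnegative matrices of matching sizes,
\begin{enumerate}[label={\itshape(\roman*)}]
\item $\tau(S)\le\rkn(S)$, and $\hsb(S)\le\tau(S)$ if $S\ne0$,
\item $\tau(S+S')\le\tau(S)+\tau(S')$,
\item $\tau(BSC)\le\tau(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonnegative factorization is a feasible decomposition with all $\lambda_i=1$.
If $0\le R\le S$ has rank at most one, then $R/\|S\|_\infty=uv^T$ for vectors $u,v$ with entries in $[0,1]$.
This is a convex combination of 0/1 matrices of rank at most one. Thus $\langle R,X\rangle\le\|S\|_\infty$ for every $X$
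that is feasible in Proposition~\ref{prop:hsb}, which gives~(i).
For~(ii), concatenate two decompositions. For~(iii), replace each $R_i$ by $BR_iC$.
\end{proof}

By Lemmas~\ref{lem:farkas} and~\ref{lem:tau}, all slack matrices of $P$ have the same self-scaled bound.
We denote it by $\tau(P)$ and obtain
\begin{equation}\label{eq:chain}
  \hsb^*(P)\le\tau(P)\le\xc(P).
\end{equation}

An upper bound on $\tau$ limits the combinatorial method, too \cite{FPb}.
In a feasible decomposition, the supports of the $R_i$ with weights $\lambda_i$ form a fractional cover of the support of
$S$ by rectangles. By greedy rounding \cite{Lov}, the rectangle covering number of an $m\times l$ matrix $S$ is
therefore at most
\begin{equation}\label{eq:cover}
  \tau(S)\,\bigl(1+\ln(ml)\bigr).
\end{equation}

The next lemma describes matrices that may have very large rank but cost little in terms of~$\tau$.

\begin{lemma}\label{lem:few}
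Let $S\ge0$, and suppose that each row of $S$ has at most $k$ entries smaller than the maximum of that row.
Then $\tau(S)\le\e(k+1)$. The same holds for columns.
\end{lemma}

\begin{proof}
The case $k=0$ is clear, so let $k\ge1$.
Each row is a nonnegative combination of the indicator vectors of its nonempty upper level sets,
and each of these vectors has at most $k$ zeros.
By Lemma~\ref{lem:tau}(iii), we may thus assume that $S$ is a 0/1 matrix whose $i$th row has $k_i\le k$ zeros.

Put each column into a random set $J$ independently with probability $\pi=1/(k+1)$.
Let the entry $(i,j)$ of a matrix $R_J$ be $(1-\pi)^{k-k_i}$ if $j\in J$ and row $i$ of $S$ has no zero in $J$,
and let it be $0$ otherwise. Then $\rk(R_J)\le1$ and $0\le R_J\le S$.
If $S_{ij}=1$, the entry $(i,j)$ of $R_J$ is nonzero with probability $\pi(1-\pi)^{k_i}$.
So the expectation of $R_J$ is exactly $\pi(1-\pi)^kS$, and
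$\tau(S)\le\pi^{-1}(1-\pi)^{-k}\le\e(k+1)$.
\end{proof}

We will split slack matrices into such pieces by means of the identity
\begin{equation}\label{eq:telescope}
  \Bigl(\sum_{i=1}^\ell g_i-b\Bigr)^+=\sum_{i=1}^\ell\Bigl(g_i-\Bigl(b-\sum_{j<i}g_j\Bigr)^+\Bigr)^+
  \qquad(g_1,\dots,g_\ell,b\ge0).
\end{equation}
It follows by telescoping, since $(s+g)^+-s^+=(g-(-s)^+)^+$ for all $s\in\R$ and $g\ge0$.

%-------------------------------------------------------------------------------------

\section{Limitations under all scalings}\label{sec:limits}

\subsection{Typical 0/1-polytopes}\label{sec:typical}

The technique is weak whenever no single inequality removes many vertices of the cube.
The number of inequalities and the size of their coefficients play no role.

\begin{theorem}\label{thm:shallow}
Let $P\subseteq\R^n$ be a 0/1-polytope. Suppose that $P$ is described, within its affine hull, by inequalities
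each of which is violated by at most $k$ points of $\{0,1\}^n$. Then
\[
  \hsb^*(P)\le\tau(P)\le2\e\,n(k+1).
\]
\end{theorem}

\begin{proof}
Keep only the facet-defining inequalities $f\ge0$ of the description, and let $S$ be the matrix of their slacks at
the vertices of $P$. For each $f$, choose a minimizer $u^f$ of $f$ over $\{0,1\}^n$. Then
\[
  f(y)=\sum_{i=1}^na^f_i\,|y_i-u^f_i|-b^f\qquad\text{for all }y\in\{0,1\}^n,
\]
where $a^f\ge0$. Also $b^f\ge0$, because $f$ has a zero in $[0,1]^n$.
For $i\in[n]$ and $w\in\{0,1\}^{i-1}$, let
\[
  \delta_f(w):=\Bigl(b^f-\sum_{j<i}a^f_j\,|w_j-u^f_j|\Bigr)^+,
  \qquad
  \Psi_i(f,w):=\bigl(a^f_i-\delta_f(w)\bigr)^+ .
\]
If $\delta_f(w)>0$, the point $(w,u^f_i,\dots,u^f_n)$ violates $f\ge0$.
Hence all but at most $k$ entries in row $f$ of the matrix $\Psi_i$ equal $a_i^f$, and no entry is larger.
Lemma~\ref{lem:few} gives $\tau(\Psi_i)\le\e(k+1)$.

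At a vertex $y$ of $P$ we have $f(y)=f(y)^+$, so \eqref{eq:telescope} yields
\[
  S(f,y)=\sum_{i=1}^n\ \sum_{s\in\{0,1\}}
  \mathbf 1[u^f_i=s]\;\Psi_i\bigl(f,(y_1,\dots,y_{i-1})\bigr)\;\mathbf 1[y_i=1-s].
\]
Each of these $2n$ summands has the form $B\Psi_iC$ with $B,C\ge0$. The claim follows from Lemma~\ref{lem:tau}
and~\eqref{eq:chain}.
\end{proof}

For a random set of vertices, $k$ is linear in $n$.

\begin{lemma}\label{lem:net}
Let $A$ be a uniformly random subset of $\{0,1\}^n$. With probability at least $1-2^{-4n}$, every open halfspace
disjoint from $A$ contains fewer than $36n$ points of $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Let $k=36n$. An open halfspace with at least $k$ cube points can be translated and perturbed so that it retains
exactly $k$ of them and gains no others. A fixed set of $k$ points misses $A$ with probability $2^{-k}$.
It therefore suffices to show that at most $2^{32n}$ sets $H$ of size $k$ are cut out of $\{0,1\}^n$ by open
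halfspaces.

After one of $2^n$ reflections of the cube, $H=\{z\in\{0,1\}^n\colon\langle a,z\rangle<b\}$ with $a\ge0$.
The set $H$ is determined by the vector $s=\sum_{z\in H}z$, since it is the only set of $k$ cube points that minimizes
$\sum_z\langle a,z\rangle$. (This is Chow's argument \cite{Cho}.) We claim that
\begin{equation}\label{eq:chow}
  \sum_{j=1}^ns_j^{1/4}\le24n .
\end{equation}

As the claim is symmetric in the coordinates, assume $a_1\le\dots\le a_n$.
View $H$ as a family of subsets of $[n]$. It is closed under taking subsets.
Fix $j$ with $s_j\ge1$. The family $L=\{T\subseteq[n]\setminus\{j\}\colon T\cup\{j\}\in H\}$ has $s_j$ members and is
also closed under taking subsets, so its members have size at most $\log_2s_j$.
For $T\in L$ and $i\le j$, the set $T\cup\{i\}$ belongs to $H$.
Any given set arises from at most $2(1+\log_2s_j)\le4\sqrt{s_j}$ such pairs $(T,i)$.
Thus $js_j\le4k\sqrt{s_j}$, that is, $s_j^{1/4}\le2\sqrt{k/j}$.
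Summing over $j$ gives the bound $4\sqrt{kn}=24n$.

The number of nonnegative integer vectors that satisfy \eqref{eq:chow} is at most
\[
  2^{24n}\Bigl(\sum_{r=0}^\infty2^{-r^{1/4}}\Bigr)^n
  \le2^{24n}\Bigl(1+\int_0^\infty2^{-r^{1/4}}\,dr\Bigr)^n
  =2^{24n}\Bigl(1+\frac{24}{(\ln2)^4}\Bigr)^n\le2^{31n}.
\]
Together with the reflections, this gives at most $2^{32n}$ sets.
\end{proof}

\begin{theorem}\label{thm:typical}
Let $n$ be sufficiently large. For all but a $2^{-3n}$ fraction of the sets $A\subseteq\{0,1\}^n$, the polytope
$P=\conv A$ satisfies
\[
  \hsb^*(P)\le\tau(P)\le200n^2\qquad\text{and}\qquad\xc(P)\ge2^{n/2-O(\log n)}.
\]
\end{theorem}

\begin{proof}
Suppose that $A$ has the property in Lemma~\ref{lem:net}. Then $A$ meets every facet of the cube, so $\dim P\ge1$.
Theorem~\ref{thm:shallow} applies with $k=36n-1$ and gives $\tau(P)\le72\e\,n^2\le200n^2$.
By Proposition~\ref{prop:count}, at most $2^{2^{n-1}}$ of the $2^{2^n}$ sets $A$ have
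$\xc(P)^2\le2^{n-1}/p(n)$. Finally, $2^{-4n}+2^{-2^{n-1}}\le2^{-3n}$ for large $n$.
\end{proof}

A 0/1-polytope in $\R^n$ has at most $2^{n^2}$ facets. By \eqref{eq:cover}, almost all of them therefore have
rectangle covering number $O(n^4)$.

Theorem~\ref{thm:shallow} also applies to a large class of matroids.
The base polytope of a sparse paving matroid of rank $r$ on $[n]$ is obtained from
$\{y\in[0,1]^n\colon\sum_iy_i=r\}$ by imposing
$\sum_{i\in H}(1-y_i)+\sum_{i\notin H}y_i\ge2$ for every circuit-hyperplane $H$.
Each of these inequalities is violated by $n+1$ cube points, so $\hsb^*=O(n^2)$ for \emph{every} such polytope.
There are $2^{2^{n-O(\log n)}}$ sparse paving matroids on $[n]$ by Knuth's construction \cite{Knu}.
Hence almost all of their base polytopes have extension complexity at least $2^{n/2-O(\log n)}$, as in \cite{Rot13}.

\subsection{An explicit covering polytope}\label{sec:explicit}

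Fix a large integer $h$, and let $n=h(2h+1)$ and $q=2n$.
We identify the \emph{positions} $1,\dots,n$ with the pairs $(k,i)$, $1\le i\le k\le2h$, in lexicographic order.
They form a triangular grid, in which $(k,i)$ lies in row $k$ and column $i$. There is one further position $n+1$.
Each position $v$ has a set $\Gamma(v)$ of at most two earlier positions:
\begin{itemize}
\item $\Gamma(1)=\emptyset$ and $\Gamma(n+1)=\{n\}$.
\item For $1<v\le n$ with $v=(k,i)$, the set $\Gamma(v)$ consists of $v-1$ and, if $i<k$, of $(k-1,i)$.
\end{itemize}

A \emph{word} is a sequence $w\in[q]^\ell$ with $0\le\ell\le n+1$. We write $w_U$ for its restriction to a set $U$
of positions and $wa$ for the word obtained by appending a letter $a$.
A \emph{context} is a pair $\beta=(v,b)$ with $v\in[n+1]$ and $b\in[q]^{\Gamma(v)}$.
Let $\Omega_\beta$ be the set of words $w$ of length $v-1$ with $w_{\Gamma(v)}=b$.
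For fixed $v$, these sets partition $[q]^{v-1}$.

We introduce a variable $c_{\beta,a}$ for every context $\beta$ and every letter $a\in[q]$, to be read as the cost of
writing $a$ in context $\beta$. The number of variables is
\[
  d=\sum_{v=1}^{n+1}q^{|\Gamma(v)|+1}=\Theta(nq^3)=\Theta(h^8),
\]
and there are $d/q$ contexts. The cost of a word $w$ of length $\ell$ is the linear form
\[
  c(w):=\sum_{v=1}^\ell c_{(v,w_{\Gamma(v)}),\,w_v}.
\]
Let $P_h$ be the set of all $c\in[0,1]^d$ such that
\begin{align}
  c(x1)&\ge1
  &&\text{for all }x\in[q]^n,\label{eq:end}\\
  c_{\beta,a}+c_{\beta,a'}+\sum_{w\in F}c(w)&\ge|F|
  &&\text{for all $\beta$, all $a\ne a'$, and all $F\subseteq\Omega_\beta$ with $|F|\le d$.}\label{eq:fork}
\end{align}
All coefficients and right-hand sides are integers between $0$ and $d$.
The all-ones vector satisfies \eqref{eq:end} and \eqref{eq:fork} strictly, so $P_h$ has dimension $d$.

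The inequalities \eqref{eq:end} will be responsible for the extension complexity.
The purpose of \eqref{eq:fork} is to make Lemma~\ref{lem:few} applicable at every point of the polytope.
Call a word $w$ \emph{cheap} for $c$ if $c(w)<1$.

\begin{lemma}\label{lem:cheap}
For every $c\in P_h$, there are at most $d$ cheap words of each length.
The separation problem for $P_h$ can be solved in polynomial time.
\end{lemma}

\begin{proof}
Fix a context $\beta$, and consider the bipartite graph in which $w\in\Omega_\beta$ is joined to $a\in[q]$ if $wa$
is cheap. If $w\ne w'$ and $a\ne a'$, then \eqref{eq:fork} with $F=\{w,w'\}$ reads $c(wa)+c(w'a')\ge2$.
So the graph has no two disjoint edges, and all its edges share an endpoint.
Since $c\ge0$, only cheap words $w$ are incident with edges.
The number of edges thus exceeds the number of cheap words in $\Omega_\beta$ by at most $q-1$.
Starting from the empty word and summing over the contexts, we find at most $1+(q-1)d/q\le d$ cheap words of any
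given length.

To separate a rational point $c$, first check that $c\in[0,1]^d$, and then list the cheap words by increasing length.
Before passing from length $v-1$ to length $v$, check \eqref{eq:fork} for all contexts $\beta$ at $v$ and all
$a\ne a'$, taking for $F$ the set of cheap words in $\Omega_\beta$. This choice of $F$ minimizes the slack.
As long as no violation is found, the argument above keeps the lists within size $d$.
Finally, \eqref{eq:end} holds if and only if no cheap word of length $n+1$ ends in the letter $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all sufficiently large $h$, we have $\hsb^*(P_h)\le\tau(P_h)\le3d^2$.
\end{theorem}

\begin{proof}
For a word $w$ and a vertex $c$ of $P_h$, let
\[
  E(w,c):=(c(w)-1)^+\qquad\text{and}\qquad D(w,c):=(1-c(w))^+ .
\]
We first bound $\tau(E)$. For each variable $(\beta,a)$, consider the matrix
\[
  \Psi_{\beta,a}(w,c):=\bigl(c_{\beta,a}-D(w,c)\bigr)^+\qquad(w\in\Omega_\beta).
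\]
The entries in column $c$ are at most $c_{\beta,a}$, with equality unless $w$ is cheap.
Lemmas~\ref{lem:few} and~\ref{lem:cheap} give $\tau(\Psi_{\beta,a})\le\e(d+1)$.
By \eqref{eq:telescope}, a word $w$ of length $\ell$ satisfies
\[
  E(w,c)=\sum_{v=1}^\ell\Psi_{(v,w_{\Gamma(v)}),\,w_v}\bigl((w_1,\dots,w_{v-1}),c\bigr).
\]
Hence $E=\sum_{\beta,a}B_{\beta,a}\Psi_{\beta,a}$ with 0/1 matrices $B_{\beta,a}$, and $\tau(E)\le\e d(d+1)$.

The slack of \eqref{eq:end} at $c$ is $E(x1,c)$. Since $c(w)-1=E(w,c)-D(w,c)$, the slack of \eqref{eq:fork} is
\begin{equation}\label{eq:split}
  \sum_{w\in F}E(w,c)
  +\Bigl(c_{\beta,a}+c_{\beta,a'}-\sum_{w\in\Omega_\beta}D(w,c)\Bigr)
  +\sum_{w\in\Omega_\beta}\mathbf 1[w\notin F]\,D(w,c).
\end{equation}
We treat the three terms as separate matrices and use Lemma~\ref{lem:tau}.

The first terms, together with the slacks of \eqref{eq:end}, form a matrix $BE$ with $B\ge0$.
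It contributes at most $\e d(d+1)$.

The second term is the slack of \eqref{eq:fork} for the set of all cheap words in $\Omega_\beta$.
This set has size at most $d$, so the term is nonnegative.
As it does not depend on $F$, the corresponding matrix has at most $dq/2$ distinct nonzero rows and contributes at most
$dq/2$.

For fixed $\beta$, the third terms form the product of a 0/1 matrix with at most $d$ zeros per row and a nonnegative
matrix. By Lemma~\ref{lem:few}, each of the $d/q$ contexts contributes at most $\e(d+1)$.

Adding $2d$ for the bounds on the variables, and recalling that $q=\Theta(d^{1/4})$, we obtain
\[
  \tau(P_h)\le\e d(d+1)\Bigl(1+\frac1q\Bigr)+\frac{dq}2+2d=(\e+o(1))\,d^2. \qedhere
\]
\end{proof}

The logarithms of the numbers of facets and vertices of $P_h$ are polynomial in $d$.
By \eqref{eq:cover}, so is its rectangle covering number.

%-------------------------------------------------------------------------------------

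\section{A lower bound from matrix rank}\label{sec:rank}

In this section we prove the following.

\begin{theorem}\label{thm:lower}
For all sufficiently large $h$, we have $\xc(P_h)\ge2^{\lfloor\sqrt h/6\rfloor-3}=2^{\Omega(d^{1/16})}$.
\end{theorem}

As in Proposition~\ref{prop:hsb}, we multiply by a test matrix $X$ entrywise.
But where hyperplane separation sums the entries of the product, we take its rank, in the spirit of \cite{Raz}.
Let $X[I,J]$ denote the submatrix with rows $I$ and columns $J$.

\begin{lemma}\label{lem:rankbound}
Let $S\ge0$ and let $X$ be a real matrix of the same size.
Suppose that $\rk(X[I,J])\le r$ whenever all entries of $S[I,J]$ are positive. Then $\rk(X\circ S)\le r\cdot\rkn(S)$.
\end{lemma}

\begin{proof}
Let $uv^T$ be a term of a nonnegative factorization of $S$, and let $I$ and $J$ be the supports of $u$ and $v$.
Then $S[I,J]$ is positive, and $X\circ uv^T=\operatorname{diag}(u)X\operatorname{diag}(v)$ has the same rank as
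$X[I,J]$. Now sum over the terms.
\end{proof}

\subsection{A matrix of integer slacks}

For $U\subseteq[n]$, let $Z_U$ be the matrix indexed by $[q]^n\times[q]^n$ with $Z_U(x,y)=\mathbf 1[x_U=y_U]$.
It has rank $q^{|U|}$, and $Z_U\circ Z_{U'}=Z_{U\cup U'}$. Define
\[
  G_v:=Z_{\Gamma(v)}-Z_{\Gamma(v)\cup\{v\}}\quad(v\in[n]),\qquad G_{n+1}:=Z_{\{n\}},\qquad
  M(x,y):=\sum_{v=1}^{n+1}G_v(x,y)-1 .
\]
For every $v\in[n+1]$, the entry $G_v(x,y)$ is $1$ if the words $x1$ and $y2$ agree on $\Gamma(v)$ and differ at $v$,
and it is $0$ otherwise.

\begin{lemma}\label{lem:sub}
The matrix $M$ is nonnegative, and $\rkn(M)\le\xc(P_h)$.
\end{lemma}

\begin{proof}
For $y\in[q]^n$, put $\bar y=y2$. Define $c^y\in\{0,1\}^d$ by letting $c^y_{(v,b),a}=1$ if and only if
$b=\bar y_{\Gamma(v)}$ and $a\ne\bar y_v$.
A word that is not a prefix of $\bar y$ has cost at least one, because it pays at the first position where it
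differs from $\bar y$.
This gives \eqref{eq:end}, and it gives \eqref{eq:fork} unless $F$ contains a prefix of $\bar y$.
In that case $F$ contains exactly one such prefix, and $\beta=(v,\bar y_{\Gamma(v)})$ for some $v$.
Then $c^y_{\beta,a}+c^y_{\beta,a'}\ge1$, so \eqref{eq:fork} holds again.
Thus $c^y\in P_h$. Since $M(x,y)=c^y(x1)-1$, the claim follows from Lemma~\ref{lem:farkas} and
Proposition~\ref{prop:yan}.
\end{proof}

\subsection{The test matrix}

We need a matrix of large rank whose entrywise product with each $G_v$ has small rank.
Following \cite{dR+}, we derive it from an invariant of the pebble game. The invariant below is a variant of Cook's
argument for pyramids \cite{Coo}.

A \emph{staircase} is a path in the triangular grid that starts in row $h$, ends at position $n=(2h,2h)$, and uses steps
of the forms $(k,i)\to(k,i+1)$ and $(k,i)\to(k+1,i)$.
For $U\subseteq[n]$, let $\varphi(U)=1$ if some staircase avoids $U$, and $\varphi(U)=0$ otherwise.
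In particular, $\varphi(\emptyset)=1$, and $\varphi(U)=0$ if $n\in U$.

\begin{lemma}\label{lem:stairs}
Let $v\in[n]$ and $U\subseteq[n]$ with $\Gamma(v)\subseteq U$ and $|U\cup\{v\}|<h$. Then
$\varphi(U\cup\{v\})=\varphi(U)$.
\end{lemma}

\begin{proof}
Suppose that a staircase $Q$ avoids $U$ and contains $v$. We must find one that avoids $U\cup\{v\}$.
Every step into $v$ comes from $\Gamma(v)$, so $v$ is the first position of $Q$ and lies in row $h$.
Choose a column $i\le h$ and a row $k>h$ that are disjoint from $U\cup\{v\}$, and let $(k,i')$ be a position of $Q$ in
that row.
If $i'\ge i$, go down from $(h,i)$ to $(k,i)$, go right to $(k,i')$, and continue along $Q$.
If $i'<i$, then $Q$ meets column $i$ after visiting $(k,i')$. Go down from $(h,i)$ to that position and continue along
$Q$.
\end{proof}

For $T\subseteq[n]$, write $\overline T=[n]\setminus T$. Our test matrix is
\[
  X:=\sum_{T\subseteq[n]}\alpha_T\,Z_{\overline T},
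  \qquad\text{where}\quad
  \alpha_T:=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\varphi(U).
\]
By M\"obius inversion, $\sum_{T\subseteq U}\alpha_T=\varphi(U)$ for all $U\subseteq[n]$.

\begin{lemma}\label{lem:test}
We have $\rk(X)\ge q^n/2$, and $\rk(X\circ G_v)\le q^n/(h-3)!$ for all $v\in[n+1]$.
\end{lemma}

\begin{proof}
The matrix $Z_{\overline T}$ is a Kronecker product of $q\times q$ matrices, with all-ones matrices at the positions in
$T$ and identity matrices elsewhere.
Consider the $n$th tensor power of the space of vectors in $\R^q$ with coordinate sum zero.
On this space, $Z_{\overline T}$ vanishes unless $T=\emptyset$.
As $\alpha_\emptyset=1$, the matrix $X$ acts on it as the identity. So
$\rk(X)\ge(q-1)^n\ge(1-n/q)q^n=q^n/2$.

For $U\subseteq[n]$, we have $X\circ Z_U=\sum_T\alpha_TZ_{\overline{T\setminus U}}$.
Collect equal terms to write this as $\sum_T\gamma^U_TZ_{\overline T}$. For every $L\subseteq[n]$,
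\[
  \sum_{T\subseteq L}\gamma^U_T=\sum_{T\subseteq L\cup U}\alpha_T=\varphi(L\cup U).
\]
Consequently, $X\circ G_v=\sum_T\gamma_TZ_{\overline T}$ with coefficients that satisfy
\[
  \sum_{T\subseteq L}\gamma_T=
  \begin{cases}
    \varphi(L\cup\Gamma(v))-\varphi(L\cup\Gamma(v)\cup\{v\})&\text{if }v\le n,\\
    \varphi(L\cup\{n\})&\text{if }v=n+1.
  \end{cases}
\]
By Lemma~\ref{lem:stairs}, the right-hand side is zero whenever $|L|<h-3$.
Induction on $|T|$ then gives $\gamma_T=0$ for $|T|<h-3$. Therefore
\[
  \rk(X\circ G_v)\le\sum_{j\ge h-3}\binom njq^{n-j}\le q^n\sum_{j\ge h-3}\frac{2^{-j}}{j!}\le\frac{q^n}{(h-3)!}.
  \qedhere
\]
\end{proof}

\subsection{Rectangles without zeros}

It remains to bound the rank of $X$ on an arbitrary rectangle in the support of $M$.
Such a rectangle need not lie in the support of any $G_v$.
Here we use a second property of the grid: every small set of positions lies in a small set $W$ such that at most one
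position $v\in[n]\setminus W$ has $\Gamma(v)\subseteq W$.

Let $R\subseteq[2h]$ with $1\in R$, and let $j$ be the largest integer with $[j]\subseteq R$. Define a set of grid
positions by
\[
  W(R):=\{(k,i)\colon k\in R,\ i\in R\}\ \cup\ \{(k,i)\colon k-1\in R,\ i\le j\}.
\]
Then $|W(R)|\le2|R|^2$, and $R\subseteq R'$ implies $W(R)\subseteq W(R')$.

\begin{lemma}\label{lem:closed}
If $v\in[n]\setminus W(R)$ and $\Gamma(v)\subseteq W(R)$, then $v=(j+1,j+1)$.
\end{lemma}

\begin{proof}
Write $W=W(R)$ and $v=(k,i)$. The column index of every position in $W$ belongs to $R$.
Since $(1,1)\in W$, we have $k>1$.
If $i=1$, then $(k-1,k-1)\in\Gamma(v)\subseteq W$. This gives $k-1\in R$ and hence $v\in W$, a contradiction.

So $i>1$ and $(k,i-1)\in W$. This means that $k\in R$, or that $k-1\in R$ and $i\le j+1$.
If $i<k$, then also $(k-1,i)\in W$, whence $i\in R$ and $i\ne j+1$. In both cases we would get $v\in W$.
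Thus $i=k$. Now $v\notin W$ forces $k\notin R$, so $k\le j+1$, and therefore $k=j+1$.
\end{proof}

From now on, let $t=\lfloor\sqrt h/6\rfloor$.

\begin{lemma}\label{lem:rect}
Let $h$ be sufficiently large. If all entries of $M[I,J]$ are positive, then $\rk(X[I,J])\le2^{1-t}q^n$.
\end{lemma}

\begin{proof}
A \emph{cell} is given by a set $R$ as above and an assignment $a\in[q]^{W(R)}$. Its set of rows is
$Q=\{x\in[q]^n\colon x_{W(R)}=a\}$, and its size is $|Q|$.
Call the cell \emph{settled} if for every $y\in J$ there is a $v\in[n+1]$ such that $G_v(x,y)=1$ for all $x\in Q$.
In that case, the columns of $X[Q,J]$ can be divided into $n+1$ groups, each of which forms a submatrix of some
$X\circ G_v$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:settled}
  \rk(X[Q,J])\le\frac{(n+1)q^n}{(h-3)!}.
\end{equation}

Now take a cell that is not settled, and fix $y\in J$ for which no such $v$ exists.
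We claim that every $x\in I\cap Q$ agrees with $y$ at some position of $[n]\setminus W(R)$.
Suppose that $x$ does not, and let $G_v(x,y)=1$.
Then $x$ and $y$ agree on $\Gamma(v)$, so $\Gamma(v)\subseteq W(R)$.
If $v\in W(R)$ or $v=n+1$, then $G_v(\cdot,y)$ is constant on $Q$, contrary to the choice of $y$.
By Lemma~\ref{lem:closed}, only one possibility for $v$ remains. Hence $M(x,y)\le0$, a contradiction.

We define the \emph{children} of this cell as follows.
For each grid position $v=(k,i)\notin W(R)$, put $R'=R\cup\{k,i\}$, and take all cells $(R',a')$ such that $a'$ extends
$a$ and $a'_v=y_v$. For fixed $v$, these cells partition $\{x\in Q\colon x_v=y_v\}$.
By the claim, the children cover $I\cap Q$. Their sizes add up to at most $n|Q|/q=|Q|/2$.

Let generation $0$ consist of all cells with $R=\{1\}$. They partition $[q]^n$.
For $0\le g<t$, let generation $g+1$ consist of the children of the cells of generation $g$ that are not settled.
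The sizes of the cells of generation $g$, counted with multiplicity, add up to at most $2^{-g}q^n$.
All cells that occur have $|R|\le2t+1$, so $|W(R)|\le2(2t+1)^2\le h/4$ for large $h$.
Each of them thus has size at least $q^{n-h/4}$, and there are at most $2q^{h/4}$ cells in total.

Every $x\in I$ lies in one of the settled cells that occur or in a cell of generation $t$.
The latter contain at most $2^{-t}q^n$ rows. With \eqref{eq:settled}, we obtain
\[
  \rk(X[I,J])\le2^{-t}q^n+\frac{2q^{h/4}(n+1)}{(h-3)!}\,q^n .
\]
Since $q^{h/4}=h^{h/2+o(h)}$ and $(h-3)!=h^{h-o(h)}$, the last fraction is at most $2^{-t}$ for large $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $X\circ M=\sum_{v=1}^{n+1}X\circ G_v-X$. For large $h$, Lemma~\ref{lem:test} gives
\[
  \rk(X\circ M)\ge\frac{q^n}2-\frac{(n+1)q^n}{(h-3)!}\ge\frac{q^n}4 .
\]
By Lemmas~\ref{lem:rankbound}, \ref{lem:sub} and~\ref{lem:rect}, it follows that
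$\xc(P_h)\ge\rkn(M)\ge2^{t-3}$. Finally, $t=\Theta(d^{1/16})$ because $d=\Theta(h^8)$.
\end{proof}

At the price of a smaller exponent, the upper bound can be made linear in the dimension.
The polytope $P=P_h\times[0,1]^{d^2}$ has dimension $N=d^2+d$.
It has a slack matrix that arises from one of $P_h$ by repeating columns and adding $2d^2$ rows.
Hence $\hsb^*(P)\le5N$, while $\xc(P)\ge2^{\Omega(N^{1/32})}$.

%-------------------------------------------------------------------------------------

\section{Concluding remarks}

Scaling and redundancy do not turn hyperplane separation into a universal method.
On almost all 0/1-polytopes, and on the explicit polytopes $P_h$, its best possible outcome is at most quadratic in the
dimension, although the extension complexity is exponential in a power of the dimension.
The cause is the same in both cases. The slack matrix is a combination of exponentially many rank-one matrices of
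small total weight, and a linear functional registers only the weight.
For $P_h$, the rank in Lemma~\ref{lem:rankbound} shows that their number must be large.

Two questions remain open.
We do not claim that $P_h$ is integral, and we know of no explicit family of 0/1-polytopes with superpolynomial
extension complexity and polynomial $\hsb^*$. By Theorem~\ref{thm:typical}, such families are abundant.
It would also be interesting to know whether $\tau(P)$ is bounded by a polynomial in $\hsb^*(P)$, the dimension, and the
logarithm of the size of a slack matrix.
If so, the self-scaled bound would describe what the best scaling achieves, up to a polynomial.

%-------------------------------------------------------------------------------------

\end{document}
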